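# Growing Clusters, Quota Trees, and a Constant Factor for the Undirected Pure Fixed Charge Problem

Claude

*Autonomous unpublished manuscript*

## 1. Preliminaries and Notation

The subject of this paper is the fixed charge problem on a network whose sources may have more capacity than is required. Hirsch and Hoffman [13] showed that a fixed charge problem which is bounded below has its minimum at an extreme point. They reduced the non-degenerate case with equal charges to linear programming, and noted the lack of a practical method when the charges differ. In their model, demands must be met but capacities need not be exhausted.

We keep this feature and allow arbitrary non-negative charges. We assume that a single commodity moves along undirected links of unlimited capacity, and that a link incurs a fixed charge only. The problem is then as follows.

> (P) Given a connected graph $G=(V,E)$ with rational lengths $\ell_e\ge 0$, and integers $b(v)$ whose sum is non-negative, find a shortest set of edges $A$ such that $b$ has a non-negative sum on every component of $(V,A)$.

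This is also called the generalized point-to-point connection problem. It contains both the Steiner forest problem and the problem of a shortest tree on $k$ vertices. When supply and demand balance exactly, Goemans and Williamson [9] approximate it within a factor 2. With excess supply one must also decide which sources to use. For that case Hajiaghayi, Khandekar, Kortsarz and Nutov [12] obtained a logarithmic factor, and Friggstad, Salavatipour and Sun [7] obtained a constant when the number of demand points is bounded. As far as we know, no factor $o(\log|V|)$ has been obtained in general.

We prove that *a randomized polynomial-time algorithm finds a solution of* (P) *whose expected length is at most an absolute constant times the minimum.* The data may be given in binary. Our constant is 18000, and we have not tried to make it small.

In Section 2 we study clusters which grow and stop at random times. We show that buying a cheap set of edges gives them small radius. In Section 3 we approximate a quota problem on a hierarchy with values of both signs, with a factor independent of the depth. In Section 4 we combine these results to treat (P), and then admit set-up charges and unit costs at the sources.

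For a set of vertices $X$, we write $b(X)$ for the sum of $b$ over $X$, and $\partial X$ for the edges with exactly one end in $X$. For a set of edges $A$, we write $\ell(A)$ for its length and $A[X]$ for its edges with both ends in $X$. The distance in $G$ when the edges of $A$ have length zero is $d_A$.

We say that $A$ *serves* $X$ if $b(C\cap X)\ge0$ for every component $C$ of $(V,A)$. Adding edges to $A$ preserves this property. A set which serves several disjoint sets serves their union.

By contracting edges of length zero and scaling, we assume that all lengths in $G$ are integers not less than 20.

## 2. Structure of Growing Clusters

We consider a partition of $V$ into *clusters* which becomes coarser with time.¹ A cluster is *hungry*, *coasting* or *stopped*, and in the first two states it is *running*. Initially the clusters are the single vertices. Those with $b(v)<0$ are hungry and the others are stopped. Each edge has a *load*, initially zero, and is *saturated* when its load is at least its length.

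Step $t=1,2,\dots$ consists of four operations.

(a) Each running cluster $B$ adds 1 to the load of every edge of $\partial B$.

(b) Clusters connected by saturated edges are merged. A new cluster is hungry if one of its constituents was hungry, and coasting otherwise.

(c) Some hungry clusters *turn*, that is, become coasting.

(d) A coin with probability $2/(t+2)$ of heads is tossed. On heads, all coasting clusters stop.

The process ends after the first step whose number is a power of two and which leaves no hungry cluster. The rule for (c) is given in Section 4. For now we need only that it depends on the past alone and that the number of steps is bounded.

Let $y_B$ be the number of times that $B$ performs (a) while hungry. Let $y(X)$ be the sum of $y_B$ over all clusters $B\subseteq X$ formed so far. Let $t(B)$ be the step at which $B$ stops, with $t(B)=0$ if there is no such step. Finally, let $z$ be the total number of times that clusters perform (a).

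Every merger involves a running cluster. By induction, a running cluster contains a vertex which has always been in running clusters. Likewise a hungry cluster contains a vertex which has always been in hungry clusters. No load ever exceeds $\ell_e+1$.

> ¹ The growth of clusters is that of [1] and [9]. Growth beyond the moment of satisfaction is used in [11], and random stopping radii in [2].

**2.1. LEMMA.** *We have $\mathbb E z\le 2\,\mathbb E\,y(V)$, and for every edge $e$,*

$$\mathbb E\sum_{B:\ e\in\partial B}\bigl(y_B+10\,t(B)\bigr)\le 21\,\ell_e. \tag{1}$$

Proof: The probability that steps $t,\dots,k$ all give tails is

$$\frac{t(t+1)}{(k+1)(k+2)}, \tag{2}$$

and the sum of (2) over $k\ge t$ is $t$. Every coasting cluster contains a cluster which has turned since the last head. Attribute its performance of (a) to that turn. A turn receives at most one such performance per step, so a turn at step $t$ receives at most $t$ in expectation.

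For each turn, choose a vertex of its cluster which was always in hungry clusters until then. Vertices chosen for different turns cannot have shared a cluster before the earlier turn. Hence the sum of the times of all turns is at most $y(V)$. This proves the first assertion.

Let $n_t$ be the number of coasting clusters $B$ with $e\in\partial B$ just before toss $t$. Since $t\Pr(\text{heads})=2\Pr(\text{tails})$ at that toss,

$$\mathbb E\sum_{B:\ e\in\partial B}t(B)=2\,\mathbb E\sum_{t:\ \text{tails}}n_t .$$

After tails, these $n_t$ clusters load $e$ in the next step, or would do so if the process continued. The last sum and the load placed on $e$ by hungry clusters therefore total at most $\ell_e+1$. Thus the left side of (1) is at most $20(\ell_e+1)\le21\ell_e$. ∎

A cluster may have a diameter much greater than its age, because it can absorb a long string of stopped clusters. We show next that such strings can be paid for.

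Call a cluster a *block* if it is present at the end of a step whose number is a power of two. Call it a *closed block* if it is stopped at such a moment. The *kernel* $K(S)$ of a cluster $S$ consists of the vertices of $S$ which lie in no closed block properly contained in $S$.

**2.2. THEOREM.** *One can maintain a set of edges $F$, enlarged in polynomial time after steps $1,2,4,\dots$, and choose a hub $r(B)\in K(B)$ for each block, so that:*

(i) *once $B$ is a block, $K(B)$ lies in one component of $F$;*

(ii) *once $B$ is a closed block, $d_F(v,r(B))\le10\,t(B)$ for all $v\in B$;*

(iii) *at the end, $\ell(F)\le208z$, and the kernel of every cluster ever formed lies in one component of $F$.*

Proof: After step $T$, a power of two, give each current block a weight $w\le T$. A running block has weight $T$. An initially stopped vertex has weight 0. Any other stopped block $B$ has as its weight the least power of two not below $t(B)$. We maintain (i) together with

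$$d_F(v,r(B))\le5w(B)\qquad(v\in B), \tag{3}$$

which implies (ii). For $T=1$ all blocks are single vertices, and the weight of a block which persists does not decrease.

Let $S$ be a block at time $2T$ which was not present at time $T$. It is a union of blocks of time $T$, which we call its *parts*. States and weights of parts refer to time $T$. The set $K(S)$ is the union of the kernels of the running parts.

Let $\lambda_e\le2T$ be the load received by $e$ during steps $T+1,\dots,2T$. If a saturated edge $e$ joins parts $D$ and $D'$, then $\ell_e\le w(D)+w(D')+\lambda_e$. By (3),

$$d_F(r(D),r(D'))\le6w(D)+6w(D')+\lambda_e. \tag{4}$$

A *chain* is a sequence of distinct parts, consecutive ones being joined by saturated edges. Its *span* is the sum of $\lambda_e$ over these edges.

Every part has a chain of span at most $T$ to a running part. Indeed, suppose a stopped part is first merged at step $s$, through an edge $e$. The part at the other end of $e$ either is running, in which case put $s'=T$, or was first merged at a step $s'<s$. In either case $\lambda_e\le s-s'$. Repeating the argument gives a telescoping sum. Fix one such chain for each part, and call its end the *anchor* of the part. A running part is its own anchor.

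We now grow a family $\mathcal C$ of parts whose hubs are connected by $F$. It starts with one running part, whose hub becomes $r(S)$. To *attach* a chain leading to $\mathcal C$, cut it at its first member in $\mathcal C$. Then add to $F$ shortest $d_F$-paths between consecutive hubs, and put the new parts in $\mathcal C$.

Suppose a running part is outside $\mathcal C$. The parts are connected by saturated edges, so one such edge joins a part anchored outside $\mathcal C$ to a part anchored inside. This gives a chain of span at most $4T$ from a running part outside $\mathcal C$ to $\mathcal C$, and we attach it. When all running parts are in $\mathcal C$, (i) holds. After that we attach anchor chains for as long as one of them would add parts of total weight at least $T/4$.

When this is finished, the anchor chain of any part has weight less than $T/4$ before it reaches $\mathcal C$. By (3) and (4), every vertex of $S$ is within

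$$12(T/4)+6T+T=10T$$

of $r(S)$. Since $w(S)=2T$, this proves (3).

Each attachment adds parts of some total weight $W\ge T/4$, and costs at most $12W+6T+4T\le52W$. It remains to sum the weights of all parts over the whole process. No merger occurs before step 10, so a positive weight $w$ of a part is at least 8. Such a part contains a running cluster at each step in $(w/4,w/2]$. Distinct parts of equal weight are disjoint, because nested parts have different weights. The sum of the weights is therefore at most $4z$, and $\ell(F)\le208z$.

Finally, the kernel of any cluster formed during steps $T+1,\dots,2T$ is a union of kernels of blocks running at time $T$. It is thus contained in the kernel of a block of time $2T$, which completes (iii). ∎

## 3. Trees Which Meet a Signed Quota

In this section the graph is any connected graph with non-negative rational lengths.

We use one result of Goemans and Williamson [9], in the form stated in [5]. Given a root and penalties $\pi\ge0$ on the vertices, one can find in polynomial time a tree $U$ containing the root such that

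$$\ell(U)+2\pi(V\setminus U)\le2\bigl(\ell(U^*)+\pi(V\setminus U^*)\bigr) \tag{5}$$

for every tree $U^*$ containing the root. The first lemma is a known consequence.²

> ² The argument is Garg's [8]; see also [5], and [14] for general prizes. Better constants are available. We give a proof to cover binary data in the form needed here.

**3.1. LEMMA.** *Let a root, rational prizes $p\ge0$ on the vertices, and $\tau\ge0$ be given. Let $P$ be the largest prize of a rooted tree of length at most $\tau$. A rooted tree of length at most $8\tau$ and prize at least $P$ can be found in polynomial time.*

Proof: Delete the vertices farther than $\tau$ from the root, and scale the data to integers. The cases $\tau=0$ and $p=0$ are trivial. With $\pi=\lambda p$, (5) gives

$$p(U)\ge P+\frac{\ell(U)-2\tau}{2\lambda}. \tag{6}$$

Let $\lambda$ increase by factors of $5/4$, from below $1/(2p(V))$ to above $\tau$. The first tree has length zero, by comparison with the trivial tree. Any tree with length in $[2\tau,8\tau]$ is satisfactory by (6). So is the last tree if its length is below $2\tau$, since its prize then exceeds $P-1$.

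If no tree is satisfactory, there are consecutive trees $U_1,U_2$ with lengths $\ell_1<2\tau$ and $\ell_2>8\tau$, and $p(U_1)<P$. Let $\lambda$ be the multiplier for $U_1$. By (6), the vertices of $U_2$ outside $U_1$ have prize at least $3\ell_2/(10\lambda)$.

Traverse $U_2$ by a closed walk of length $2\ell_2$, counting each prize once. By averaging, some segment of length at most $\frac{10}{3}(2\tau-\ell_1)$ collects at least

$$\frac{2\tau-\ell_1}{2\lambda}\ge P-p(U_1)$$

from these vertices. Join the best such segment to the root and add $U_1$. The total length is less than $8\tau$. Since $P$ is not known, we return the candidate of greatest prize among those of length at most $8\tau$. ∎

The next lemma adds a second budget. Its point is that this budget is met on average with no multiplicative loss.³

Suppose that certain *sites* are located at vertices. Each site has a finite menu of options, and an option has a cost in $[0,\Delta]$ and a value. Every menu contains the option of cost and value zero. A *selection* on a connected subgraph chooses one option at each of its sites. A *mixed selection* chooses a probability distribution at each of them.

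> ³ A related use of a multiplier, for a knapsack constraint on a route, appears in [10].

**3.2. LEMMA.** *Let $R$ be a non-empty set of vertices contained in some tree of length at most $\tau$, and let $\gamma\ge0$ and $\eta>0$. Let $\nu$ be the greatest mean value of a mixed selection of mean cost at most $\gamma$ on such a tree.*

*In polynomial time one can find a connected subgraph containing $R$, of length at most $16\tau$, and two selections on it, each of cost at most $\gamma+\Delta$. Some convex combination of the two has cost at most $\gamma$ and value at least $\nu-\eta$.*

Proof: For $\mu\ge0$, give each site the prize $\max(\text{value}-\mu\cdot\text{cost})$, taken over its menu. Give each vertex of $R$ an additional prize greater than the sum of the site prizes. Lemma 3.1, with a root in $R$, yields a tree containing $R$. The maximizing options on it have total cost $\gamma(\mu)$ and total value at least

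$$\nu+\mu(\gamma(\mu)-\gamma). \tag{7}$$

If $\gamma(0)\le\gamma$ we are done. Otherwise observe that $\gamma(\mu)=0$ for large $\mu$. Bisection gives $\mu_1<\mu_2$ with

$$\gamma(\mu_1)>\gamma\ge\gamma(\mu_2),\qquad(\mu_2-\mu_1)\gamma\le\eta .$$

On the union of the two trees, mix the two selections so that the mean cost is $\gamma$. By (7) the mean value is at least $\nu-\eta$.

The mixed selections on this union form a product of simplices. Maximize the mean value over it, subject to the single inequality that the mean cost be at most $\gamma$. An optimal extreme point is a vertex of the product or lies on one of its edges. It is therefore a convex combination of two selections which differ at no more than one site. The cheaper costs at most $\gamma$, and the other at most $\gamma+\Delta$. ∎

Now let $\mathcal H$ be an abstract rooted tree, which we call a *hierarchy*. Each node $B$ has a hub $r(B)$ in the graph and an integer value of either sign. A *plan at $B$* is a subtree $\mathcal A$ of $\mathcal H$ whose top node is $B$. A *plan* is a plan at the root. The value of $\mathcal A$ is the sum of the values of its nodes, and its cost is

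$$c(\mathcal A)=\sum_{D\in\mathcal A}\operatorname{st}\bigl(\{r(D)\}\cup\{r(J):J\in\mathcal A\text{ is a child of }D\}\bigr). \tag{8}$$

Here $\operatorname{st}(X)$ is the least length of a tree containing $X$.

**3.3. THEOREM.** *Suppose that some plan has value at least $Q$, and let $c^*$ be the least cost of such a plan. In polynomial time one can find a plan of value at least $Q$, together with a connected subgraph of length at most $33c^*$ containing all its hubs.*

Proof: Let $\mathcal H$ have $N$ nodes, and scale the lengths to integers. By trying powers of two we may assume that we know $g$ with $c^*\le g$, and with $g<2c^*$ unless $c^*=0$. Take $g/(64N)$ as the unit of length. Let $\hat c$ be obtained by rounding each term of (8) up to an integer. An optimal plan then has $\hat c\le65N$ and $\hat c\le\frac{33}{32}c^*$.

A *solution at $B$* consists of a plan at $B$, a connected subgraph containing its hubs, and an integer *price* not less than the length of that subgraph. Put $\eta=1/(2N)$. Working upward from the leaves, we construct for each $B$ and each integer $0\le k\le65N$ a list $M(B,k)$ of solutions at $B$ with two properties.

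(A) Every listed solution has price at most $32k$.

(B) If $\mathcal A$ is a plan at $B$ with $\hat c(\mathcal A)\le k$, then some convex combination of listed solutions has price at most $16k$ and value at least $\operatorname{value}(\mathcal A)-\eta|\mathcal A|$.

Consider every downward path $\mathcal P$ starting at $B$ and every integer $0\le\tau\le k$. The sites are the nodes $J\notin\mathcal P$ whose parents lie on $\mathcal P$, located at their hubs. The menu of $J$ consists of the zero option and all solutions in the lists $M(J,k')$ with $k'\le k/2$, prices serving as costs. By (A) we may take $\Delta=16k$.

Run the procedure of Lemma 3.2, with $R$ the set of hubs of $\mathcal P$ and $\gamma=16(k-\tau)$. Discard the attempt if one of its trees fails to contain $R$. Otherwise each of the two selections, together with $\mathcal P$ and the connecting subgraph, is a solution at $B$. Its price is defined as $16\tau$ plus the prices of the selected options. This is at most $32k$, so (A) holds. The list has at most $2N(k+1)$ entries, so the construction takes polynomial time.

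To prove (B), let $\mathcal A_J$ be the portion of $\mathcal A$ at and below $J$. The node $B$ and the nodes with $\hat c(\mathcal A_J)>k/2$ form a downward path $\mathcal P$. Let $\tau$ be the sum of their rounded terms in (8). The trees belonging to these terms have a connected union of length at most $\tau$. This union contains the hubs of $\mathcal P$ and of all sites $J\in\mathcal A$.

For these sites, the numbers $k_J=\hat c(\mathcal A_J)$ satisfy $k_J\le k/2$ and $\sum k_J\le k-\tau$. Property (B) for the lists $M(J,k_J)$ thus provides a mixed selection of mean cost at most $\gamma$. Its value falls short of $\sum\operatorname{value}(\mathcal A_J)$ by at most $\eta\sum|\mathcal A_J|$. Lemma 3.2 loses a further $\eta$ and gives mean price at most $16\tau+\gamma=16k$. This proves (B).

Apply (B) to an optimal plan, with $k$ equal to its rounded cost. Some listed solution has value at least $Q-\frac12$, where we may take $Q$ to be an integer, and hence at least $Q$. By (A) its price is at most $33c^*$. We return the shortest listed solution at the root which meets the quota. ∎

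## 4. The Fixed Charge Problem

We now complete the definition of the process of Section 2. Let $F^{\mathrm{end}}$ be the final set of Theorem 2.2. Every cluster $S$ which is not hungry will carry a set of edges $A(S)$ such that

$$A(S)\cup F^{\mathrm{end}}\ \text{serves}\ S, \tag{9}$$

$$\ell(A(S))\le400\,y(S). \tag{10}$$

An initially stopped vertex carries the empty set. A cluster formed without a hungry constituent carries the union of the sets of its constituents. When a hungry cluster $S$ is formed by a merger, we try to construct a set $A(S)$ satisfying (9), as described below. The rule for operation (c) is:

*A hungry cluster turns as soon as $A(S)$ is defined and* (10) *holds.*

A hungry single vertex carries no set, and so does not turn.

Let $S$ be a newly formed hungry cluster. The set $S$ and the closed blocks inside it form a hierarchy $\mathcal H$ under inclusion, and their kernels partition $S$. For $B\in\mathcal H$ put

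$$y^\circ(B)=y(B)-\sum_{D\text{ a child of }B}y(D)\ \ge0 .$$

For a plan $\mathcal A$, let $K(\mathcal A)$ be the union of its kernels, and let $Y(\mathcal A)$ be the sum of $y^\circ$ over it. Let $\mathcal D(\mathcal A)$ be the family of maximal nodes outside $\mathcal A$. This family partitions $S\setminus K(\mathcal A)$, and

$$\sum_{D\in\mathcal D(\mathcal A)}y(D)=y(S)-Y(\mathcal A). \tag{11}$$

We shall connect $K(\mathcal A)$ for a suitable plan and keep the old sets $A(D)$ only for $D\in\mathcal D(\mathcal A)$. By (10) and (11), this releases an allowance of $400\,Y(\mathcal A)$ for new edges.

Given a plan $\mathcal T$, form an instance of the problem of Section 3 as follows. Collapse $\mathcal T$ to a single root node, and shrink $K(\mathcal T)$ to a single vertex, which is its hub. Give the edges of the current $F$ length zero. The other hubs are those of Theorem 2.2. Plans of this instance correspond to plans $\mathcal A\supseteq\mathcal T$, and we denote their cost by $c_{\mathcal T}(\mathcal A)$. The construction has two phases.

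*First phase.* Start with $\mathcal T=\{S\}$. Give the root the value 0 and the other nodes the values $y^\circ$. Apply Theorem 3.3 with each quota $Q=1,2,4,\dots$ not exceeding $y(S)$. If some answer has length at most $264Q$, accept its edges, replace $\mathcal T$ by the enlarged plan, and repeat.

Each acceptance adds a node, so the phase ends after at most $|\mathcal H|$ of them. The accepted edges outside $F$ have length at most $264\,Y(\mathcal T)$. The final $\mathcal T$ satisfies

$$c_{\mathcal T}(\mathcal A)\ge4\bigl(Y(\mathcal A)-Y(\mathcal T)\bigr)\qquad\text{for all plans }\mathcal A\supseteq\mathcal T. \tag{12}$$

Otherwise the quota with $Q\le Y(\mathcal A)-Y(\mathcal T)<2Q$ would give an answer shorter than $33\cdot8Q=264Q$.

*Second phase.* Give the root the value $b(K(\mathcal T))$ and every other node $B$ the value $b(K(B))$. Apply Theorem 3.3 with quota 0. If no plan is found, $A(S)$ remains undefined. If $\mathcal A$ is found, let $A(S)$ consist of the edges outside $F$ obtained in the two phases, together with the sets $A(D)$ for $D\in\mathcal D(\mathcal A)$.

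By Theorem 2.2, $K(\mathcal A)$ lies in one component of $A(S)\cup F^{\mathrm{end}}$. Since $b(K(\mathcal A))\ge0$ and each $D\in\mathcal D(\mathcal A)$ is served, (9) follows.

For the analysis, fix an optimal solution $L$ of (P). At any moment, define for each cluster $S$ the integer

$$o(S)=\ell(L[S])+\sum_{B\subseteq S}\bigl(y_B+10\,t(B)\bigr)\,|L\cap\partial B| ,$$

the sum being over the clusters formed so far. This number does not decrease with time. When clusters merge, its value for the new cluster is at least the sum of its values for the constituents.

**4.1. LEMMA.** *Let $S$ be a hungry cluster just formed by a merger, with $L\cap\partial S=\emptyset$. Suppose that $o(B)\ge y(B)$ for every cluster $B\subseteq S$. Then $A(S)$ is defined, and $\ell(A(S))\le400\,o(S)$.*

Proof: Let $\mathcal T$ be the result of the first phase, and put $s=o(S)-y(S)\ge0$. For $e\in L[S]$ put

$$\bar\ell_e=\ell_e+10\sum_{B\in\mathcal H:\ e\in\partial B}t(B).$$

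Starting from $\mathcal T$, we enlarge a plan $\mathcal A^*$ as follows. While some edge $e=uv$ of $L$ has $u\in K(\mathcal A^*)$ and $v\notin K(\mathcal A^*)$, add all missing nodes $D_1\supset\dots\supset D_k$ which contain $v$. We claim that this raises $c_{\mathcal T}(\mathcal A^*)$ by at most $2\bar\ell_e$.

None of the new nodes contains $u$, so $e\in\partial D_j$ for all $j$. By Theorem 2.2(ii), joining $r(D_{j+1})$ to $r(D_j)$ costs at most $10\,t(D_j)$. These costs total at most $\bar\ell_e$. It remains to join $r(D_1)$ to the tree in (8) belonging to its parent $B$, or to the root if $B\in\mathcal T$. There are three cases.

- If $u\notin B$, then $B$ is a closed block and $e\in\partial B$. We join $r(D_1)$ to $r(B)$ at cost at most $10\,t(B)$.
- If $u\in K(B)$, we join $r(D_1)$ to $r(B)$ through $e$, at cost at most $10\,t(D_1)+\ell_e$.
- If $u$ lies in a child $D'$ of $B$, then $D'$ is already in the plan and $e\in\partial D'$. We join $r(D_1)$ to $r(D')$ through $e$, at cost at most $10\,t(D_1)+\ell_e+10\,t(D')$.

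Each of these costs is at most $\bar\ell_e$, which proves the claim.

At the end, $X=K(\mathcal A^*)$ is a union of components of $L$. Hence $b(X)\ge0$, and the second phase succeeds. Each edge used above lies in $L[X]$ and is used once, so

$$c_{\mathcal T}(\mathcal A^*)\le2\bar\ell(L[X]). \tag{13}$$

The edges of $L[X]$ have no end in any $D\in\mathcal D(\mathcal A^*)$. Thus $\bar\ell(L[X])$ and the numbers $o(D)$ are made up of distinct terms of $o(S)$. By the hypothesis and (11),

$$\bar\ell(L[X])\le o(S)-\sum_{D\in\mathcal D(\mathcal A^*)}y(D)=s+Y(\mathcal A^*). \tag{14}$$

Combining (12), (13) and (14), we obtain

$$c_{\mathcal T}(\mathcal A^*)\le2s+2Y(\mathcal T)+\tfrac12c_{\mathcal T}(\mathcal A^*),$$

so that $c_{\mathcal T}(\mathcal A^*)\le4(s+Y(\mathcal T))$. The second phase therefore spends at most $132(s+Y(\mathcal T))$. The plan it finds contains $\mathcal T$, so by (10) and (11) the old sets which are kept have total length at most $400(y(S)-Y(\mathcal T))$. Consequently

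$$\ell(A(S))\le264\,Y(\mathcal T)+132\bigl(s+Y(\mathcal T)\bigr)+400\bigl(y(S)-Y(\mathcal T)\bigr)\le400\,o(S).\qquad∎$$

An optimal solution need not have an edge leaving a hungry cluster, so the usual duality argument for bounding $y$ does not apply. The following lemma takes its place.

**4.2. LEMMA.** *At all times, $o(S)\ge y(S)$ for every cluster $S$.*

Proof: Both sides are initially zero. Mergers and stops preserve the inequality. It remains to consider operation (a) for a hungry cluster $S$, which raises $y(S)$ by 1.

If an edge of $L$ leaves $S$, then $o(S)$ also rises by at least 1. This is always the case when $S$ is a single vertex, since then $b(S)<0$.

If no edge of $L$ leaves $S$, then by induction Lemma 4.1 applied when $S$ was formed. Since $S$ has not turned,

$$400\,y(S)<\ell(A(S))\le400\,o(S).$$

Both $o(S)$ and $y(S)$ are integers, so $o(S)\ge y(S)+1$ before the operation. ∎

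We can now prove the main result.

**4.3. THEOREM.** *There is a randomized polynomial-time algorithm which always returns a feasible solution of* (P), *and whose solution has expected length at most $18000$ times the minimum.*

Proof: Run the process, and return the union of $F^{\mathrm{end}}$ and the sets $A(S)$ of the final clusters. By (9), this set serves $V$. By (10) and Theorem 2.2, its length is at most $400\,y(V)+208z$. By Lemma 2.1, the expectation of this is at most $816\,\mathbb E\,y(V)$.

Summing Lemma 4.2 over the final clusters and using (1), we obtain

$$\mathbb E\,y(V)\le\ell(L)+21\,\ell(L).$$

The expected length is therefore at most $816\cdot22\,\ell(L)<18000\,\ell(L)$.

It remains to bound the running time. A hungry cluster other than $V$ raises some load at every step, and the loads total at most $2\ell(E)$. If $V$ becomes a hungry cluster, then $A(V)$ is defined, because the whole hierarchy has value $b(V)\ge0$. Hence $V$ turns within $\ell(E)$ steps. The process thus has $O(\ell(E))$ steps, and all step numbers have polynomially many digits.

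The steps need not be executed one at a time. There are fewer than $2|V|$ clusters, and each changes state at most twice. Between these events the loads and the numbers $y(S)$ grow linearly. We may therefore pass directly to the next merger, turn, stop or power of two. The tosses matter only while a cluster is coasting, and the time of the next head can be sampled from (2) by bisection, using coins of rational bias. Each event requires polynomial work. ∎

Costs of production can be included without further loss. Suppose that vertex $v$ requires $q_v$ units and has a plant of capacity $c_v$, where these are non-negative integers and $\sum c_v\ge\sum q_v$. The plant has a unit cost $\alpha_v\ge0$ and a set-up charge $\beta_v\ge0$. Let $\delta(u)$ be 1 for $u>0$ and 0 for $u=0$. We seek outputs $u_v$ and flows $x_e$, of either sign, which minimize

$$\sum_e\ell_e\,\delta(|x_e|)+\sum_v\bigl(\alpha_vu_v+\beta_v\,\delta(u_v)\bigr) \tag{15}$$

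subject to

$$u_v+(\text{net inflow at }v)=q_v,\qquad0\le u_v\le c_v. \tag{16}$$

**4.4. COROLLARY.** *On a connected undirected network with rational costs, a point satisfying* (16) *exactly can be found in randomized polynomial time, with the expected value of* (15) *at most $18000$ times the minimum.*

Proof: Put $b(v)=-q_v$. Join each $v$ to a new vertex $v'$, with $b(v')=0$, by an edge of length $\beta_v$. With $k=\lfloor\log_2(c_v+1)\rfloor$, attach to $v'$ leaves having supplies

$$1,\ 2,\ \dots,\ 2^{k-1},\ \ c_v-2^k+1 .$$

A leaf with supply $h$ is joined by an edge of length $\alpha_vh$. Every integer between 0 and $c_v$ is a sum of some of these supplies.

Once the links and plants in use are fixed, (15)–(16) is a minimum cost flow problem with integer demands and capacities. Hence there is an optimal point with integer outputs, and it gives a solution of the new instance of (P) of no greater cost. Conversely, a solution of that instance makes enough supply available in each component to meet its demand. It therefore gives a point of (16) at which (15) is at most its length. Theorem 4.3 now applies. ∎

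Some restriction on the links is necessary for a result of this kind. With directed links, no constant factor is possible unless P = NP [4]. With arbitrary unit costs on undirected links, the problem contains the cost-distance problem, for which a constant factor would give quasi-polynomial algorithms for all of NP [6]. These statements concern deterministic algorithms, and the corresponding randomized ones hold as well. We do not know how to remove the coin tosses from Theorem 4.3 or how small its constant can be made.
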